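# RIDGE FUNCTIONS WITH SMOOTH AMPLITUDES AND A DIMENSION-FREE DUALITY WITH LINEAR METHODS

Claude

*Autonomous unpublished manuscript*

Projection methods and kernel methods succeed on different functions. How much can the two accomplish together in high dimensions? We study $L^2$ approximation with respect to standard Gaussian measure on $\mathbb R^d$. Our benchmark is the error of the best $r$-dimensional linear space for the random translates of $f$, with translations of variance $\eta\le 1/2$ per coordinate. No sum of ridge polynomials with $r$ coefficients improves on this benchmark.

For $\|f\|\le1$ we show that the benchmark is attained, to within $\varepsilon$ in squared error, by a sum of just $r$ exponentials with polynomial amplitudes. The amplitudes have degree $O(\eta^{-1}\varepsilon^{-4}\log^3(r/\varepsilon))$, whatever the dimension, and $f$ need not be smooth. If $|f|\le1$, the exponentials can be taken to be plane waves. A converse holds with the same $r$ at a polynomially smaller $\eta$. There is a parallel theorem for every design with independent coordinates, in which random splits of the coordinates replace translations and product functions replace exponentials. Both results rest on inverse theorems with polynomial bounds. One of these improves the bound in the inverse theorem for the swap norm from exponential to polynomial.

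*Key words and phrases.* Projection pursuit, kernel smoothing, curse of dimensionality, Hermite polynomials, Hankel operators, inverse theorems, swap norm.

## 1. Introduction

Donoho and Johnstone (1989) compared ridge approximation (RA), by sums

$$\sum_{i=1}^n g_i(\alpha_i\cdot x),\tag{1.1}$$

with kernel approximation (KA), by the convolution $f*\Phi_\sigma$ with a Gaussian of bandwidth $\sigma$. In two dimensions, under Gaussian measure, they found the methods to be complementary. Their underlying question concerned high dimensions: what must a function look like if it is to be fitted with few terms? They suggested that some lacunarity in frequency is required, and they asked what happens for other designs. We prove a structure theorem of this kind, with bounds that do not involve the dimension, for Gaussian designs and for all product designs.

Let $\Phi_d$ be standard Gaussian measure and $\|\cdot\|$ the norm of complex $L^2(\Phi_d)$. For $0<\eta\le1/2$ put

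$$Jf(x,y)=f(\sqrt\eta\,x+\sqrt{1-\eta}\,y).\tag{1.2}$$

This kernel has norm $\|f\|$ in $L^2(\Phi_d\otimes\Phi_d)$. Let $s_1\ge s_2\ge\cdots$ be its singular values, and let

$$t_r(f)^2=\sum_{j>r}s_j^2 .$$

For random $x$, the function $Jf(x,\cdot)$ is a random translate of $f$. Thus $t_r(f)$ is the root mean-square error of the best $r$-dimensional linear space for these translates.

If the $g_i$ in (1.1) are polynomials of degree $m$, the kernel of their sum has rank at most $N=nm+1$. This is the total complexity used by Donoho and Johnstone. So $t_N(f)$ is a lower bound on the error of RA, however the directions and coefficients are chosen. Which functions have small $t_r$?

Table 1 gives two examples. One is a plane wave. The other is the determinant of an $\ell\times\ell$ matrix, a harmonic polynomial in $d=\ell^2$ variables.

TABLE 1. *Two functions of norm one. The determinant is treated in Section 6.*

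| $f$ | Rank of $Jf$ | KA error | Largest correlation with a ridge function |
|---|---|---|---|
| $e^{ib\cdot x}$ | $1$ | $1-e^{-\sigma^2\lvert b\rvert^2/2}$ | $1$ |
| $\det x/\sqrt{\ell!}$ | at most $4^\ell$ | $0$ | $\ell^{-\ell/2}$ |

KA destroys a plane wave of high frequency. It reproduces the determinant, whose correlation with every ridge function is, for large $\ell$, below any fixed inverse power of the rank. We shall see that products of these two kinds of function, a wave and a polynomial of low degree, account for all cases.

For $z\in\mathbb C^d$ let

$$\mathscr E_{z,k}=\{e^{z\cdot x}p(x):\ \deg p\le k\}.$$

When $z=ib$ with $b$ real, a member of $\mathscr E_{z,k}$ is a ridge function times an amplitude that varies on the scale $k^{-1/2}$. For $\|f\|\le1$ define

$$e_{r,k}(f)=\inf\Big\{\Big\|f-\sum_{j=1}^rh_j\Big\|:\ z_j\in\mathbb C^d,\ h_j\in\mathscr E_{z_j,k},\ \sum_j\|h_j\|^2\le2\Big\}.\tag{1.3}$$

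The last constraint excludes representations that depend on heavy cancellation.

**THEOREM 1.1.** *There is an absolute constant $C$ such that the following hold for all $d,r\ge1$, all $0<\varepsilon,\eta\le1/2$ and all $f\in L^2(\Phi_d)$ with $\|f\|\le1$.*

(a) *If $k\ge C\eta^{-1}\varepsilon^{-4}\log^3(r/\varepsilon)$, then $e_{r,k}(f)^2\le t_r(f)^2+\varepsilon$.*

(b) *For every $k$, $\ t_r(f)\le e_{r,k}(f)+\sqrt{2rk\eta}$.*

(c) *There are $h_j\in\mathscr E_{z_j,k}$, $j=1,\dots,n$, with $k\le C\eta^{-1}\log(r/\varepsilon)$, such that*

$$\Big\|f-\sum h_j\Big\|\le t_r(f)+\varepsilon,\qquad n+\sum\|h_j\|\le(r/\varepsilon)^C .$$

(d) *If $|f|\le1$, then* (a) *and* (c) *hold with all $z_j$ in $i\mathbb R^d$.*

Parts (a) and (b) are the duality of the title. A nonlinear problem for one function is matched with a linear problem for its translates, with the same $r$ on both sides.

The main step is an inverse theorem, which has a direct reading in terms of kernel smoothing. Let $K_\sigma u(x)=(u*\Phi_\sigma)(\sqrt{1-\sigma^2}\,x)$. This is KA, rescaled to be a contraction of $L^2(\Phi_d)$.

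**THEOREM 1.2.** *If $|f|\le1$, $0<\eta\le1/2$ and $\sigma=\sqrt\eta/2$, then in every dimension*

$$s_1^{6}\ \le\ \sup_{b\in\mathbb R^d}\big\|K_\sigma(e^{-ib\cdot x}f)\big\|\ \le\ s_1^{1/6}.$$

So whenever the translates of $f$ have a noticeable common component, some of $f$ survives division by one plane wave followed by smoothing.

Now let $\mu=\mu_1\otimes\cdots\otimes\mu_d$ be any product of probability measures. Put each coordinate into a random set $S$ independently with probability $\eta$. Let $Jf$ be $f$, regarded as a kernel in $(x_S,x_{S^c})$, and put $t_r(f)^2=E\sum_{j>r}s_j^2$.

A *center* $z$ is now a list $(\varphi_1,\dots,\varphi_d)$ of unit vectors $\varphi_i\in L^2(\mu_i)$. Let $\mathscr E_{z,k}$ be the span of the functions

$$u(x_T)\prod_{i\notin T}\varphi_i(x_i),\qquad |T|\le k,\quad u\in L^2 .$$

When the $\varphi_i$ do not vanish, these spaces consist of a product function times an analysis of variance model of order $k$. Let $\mathscr D_z=\sum_i(1-\varphi_i\varphi_i^*)$, where $\varphi_i\varphi_i^*$ is the projection on $\varphi_i$ in the $i$th variable, and put $L_z(f;q)=\langle f,q^{\mathscr D_z}f\rangle$.

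**THEOREM 1.3.** *Parts* (a), (b) *and* (c) *of Theorem 1.1 hold for every product measure, with these definitions and with an absolute constant $C$. Moreover, if $\|f\|=1$, $0<\eta\le1/2$ and $c=1/112000$, then*

$$\sup_zL_z(f;1-\eta)^2\ \le\ E\sum_js_j^4\ \le\ \sup_zL_z(f;1-c\eta)^{1/24}.\tag{1.4}$$

For $\eta=1/2$ the middle term is the fourth power of the swap norm of Bhangale, Khot, Liu and Minzer (2024). Their inverse theorem, for bounded functions on finite alphabets, has an exponential loss where (1.4) has a power. The closest earlier work on Theorem 1.1 is the theory of Hankel forms of Janson, Peetre and Rochberg (1987), in which the constants depend on $d$. Section 8 gives details.

*Contents.* Section 2 develops Hermite expansions about an arbitrary frequency. Section 3 proves the Gaussian inverse theorem by an entropy argument. Section 4 treats product measures by a different argument, based on five copies of $f$. Section 5 deduces the approximation theorems in both settings at once. Sections 6–8 interpret the results, note their limits and discuss related work.

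We write $z\cdot w=\sum z_iw_i$, without conjugation. The standard complex Gaussian measure $\gamma$ has density $\pi^{-d}e^{-|w|^2}$, and $Z$ has law $\gamma$. The orthogonal projection on $\mathscr E_{z,k}$ is $\Pi_{z,k}$. The operator $\Gamma_f=(Jf)(Jf)^*$ acts on functions of the first variable and has eigenvalues $s_j^2$. The letter $C$, and the constants implied by $O(\cdot)$, are absolute and may change from line to line.

## 2. Hermite expansions about an arbitrary frequency

The map $H_{\mathbf k}\mapsto w^{\mathbf k}$ from Hermite polynomials to monomials extends to a unitary map $f\mapsto F$ of $L^2(\Phi_d)$ onto the entire functions in $L^2(\gamma)$ [Bargmann (1961)]. It sends $\exp(z\cdot x-z\cdot z/2)$ to $e^{z\cdot w}$. These exponentials span a dense subspace, and the next two facts can be checked on them.

First, the transform of $Jf$ in both variables is $F(\sqrt\eta\,w+\sqrt{1-\eta}\,w')$.

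Second, the operator

$$W_zF(w)=F(w+\bar z)\,e^{-z\cdot w-|z|^2/2}$$

is unitary, and $W_zW_{z'}=W_{z+z'}$ up to a constant of modulus one. For $z=a+ib$ it acts on $f$, again up to such a constant, by

$$W_zf(x)=f(x+2a)\,e^{-a\cdot x-|a|^2}e^{-ib\cdot x}.\tag{2.1}$$

Let $\mathscr D$ multiply the component of pure Hermite degree $j$ by $j$. Put $\mathscr D_z=W_z^*\mathscr DW_z$ and $L_z(f;q)=\langle f,q^{\mathscr D_z}f\rangle$, allowing the value $+\infty$ when $q>1$. By (2.1), $\mathscr E_{z,k}$ is the spectral subspace on which $\mathscr D_z\le k$. Mehler's formula gives $K_\sigma=(1-\sigma^2)^{\mathscr D/2}$, so that

$$L_z(f;1-\sigma^2)=\|K_\sigma W_zf\|^2.\tag{2.2}$$

We have $L_0(f;q)=E|F(\sqrt qZ)|^2$, and completing the square gives

$$L_z(f;q)=e^{-(1-q)|z|^2}\,E\big|F\big((1-q)\bar z+\sqrt q\,Z\big)\big|^2.\tag{2.3}$$

For an entire function $G$, the Cauchy–Schwarz inequality applied to its power series gives $|G(v)|^2\le e^{|v|^2/\tau}E|G(\sqrt\tau Z)|^2$. Consequently

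$$E|F(v+\sqrt qZ)|^2\le e^{|v|^2/\tau}L_0(f;q+\tau),\qquad\tau>0.\tag{2.4}$$

Combine (2.3) and (2.4), and apply the result to $W_{z'}f$. This yields

$$L_z(f;q)\le\exp\Big\{\Big(\frac{(1-q)^2}{\tau}-(1-q)\Big)|z-z'|^2\Big\}\,L_{z'}(f;q+\tau).\tag{2.5}$$

The next lemma collects what Section 5 needs. Put $\rho(z,z')=|z-z'|$. The expectation signs in its statement are superfluous here, but will refer to the random set $S$ in Section 4.

**LEMMA 2.1.** (a) $L_z(u;2)\le e^{2\rho(z,z')^2}L_{z'}(u;3)$.

(b) *For each $z$ there are nonnegative operators $\mathscr D_z'$ and $\mathscr D_z''$, acting on the first and second variables of $Ju$, such that $\mathscr D'_z$ has a one-dimensional null space and*

$$E\big\langle Ju,(\alpha^{\mathscr D_z'}\otimes\beta^{\mathscr D_z''})Ju\big\rangle=L_z\big(u;\eta\alpha+(1-\eta)\beta\big),\qquad\alpha,\beta\ge0 .$$

(c) *Let $z_1,\dots,z_n$ be given. The function spaces of the two variables can be embedded isometrically in larger spaces, carrying orthogonal projections $A_1,\dots,A_n$ and $B_1,\dots,B_n$ with $\sum A_l=1$ and $\sum B_l=1$, so that for all $j,l,k$ and all $u\in\mathscr E_{z_j,k}$,*

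$$E\|A_lJu\|^2,\ E\|B_lJu\|^2\ \le\ \exp\{\eta(8k-\rho(z_j,z_l)^2/16)\}\,\|u\|^2.$$

Part (c) says that either variable alone locates the center of $u$, up to a distance of order $\sqrt{k+\eta^{-1}\log n}$.

PROOF. Part (a) is (2.5) with $q=2$ and $\tau=1$.

For (b), take the operators $\mathscr D_{\sqrt\eta z}$ and $\mathscr D_{\sqrt{1-\eta}z}$. Since $JW_z=(W_{\sqrt\eta z}\otimes W_{\sqrt{1-\eta}z})J$, we may suppose that $z=0$. Both sides then equal $E|F(\sqrt{\eta\alpha+(1-\eta)\beta}\,Z)|^2$.

For (c), use the Bargmann transform to embed each space in $L^2(\gamma)$. Let $p=\eta$ for the first variable and $p=1-\eta$ for the second. The $l$th projection is multiplication by the indicator that $\sqrt p\,\bar z_l$ is the nearest of the points $\sqrt p\,\bar z_1,\dots,\sqrt p\,\bar z_n$, ties going to the smallest index.

The operators $W$ merely translate the measure $|F|^2d\gamma$, so suppose that $z_j=0$. Put $a=\sqrt p\,\bar z_l$, and let $U$ be the transform of $u$. The indicator is at most $\exp\{\operatorname{Re}(w\cdot\bar a)-|a|^2/2\}$. By (2.4) with $\tau=2p$, the squared norm in question is therefore at most

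$$e^{-|a|^2/4}E|U(\sqrt p\,a/2+Z)|^2\le e^{-|a|^2/8}(1+2p)^k\|u\|^2\le e^{p(2k-|z_l|^2/8)}\|u\|^2 .$$

It is also at most $\|u\|^2$. Since $\min(1,e^{py})\le e^{\eta y}$ for $p\ge\eta$ and all real $y$, the claim follows. □

## 3. An inverse theorem for Gaussian measure

We prove a bilinear statement. Having two functions allows the boundedness of one to constrain the frequency found for the other.

**PROPOSITION 3.1.** *If $\|f_1\|,\|f_2\|\le1$, then*

$$\big(\operatorname{tr}\Gamma_{f_1}\Gamma_{f_2}\big)^3\le\sup_{z\in\mathbb C^d}L_z(f_1;1-\eta/2)\,L_z(f_2;1-\eta/2).\tag{3.1}$$

*If also $|f_2|\le1$, then*

$$\big(\operatorname{tr}\Gamma_{f_1}\Gamma_{f_2}\big)^3\le\sup_{z\in i\mathbb R^d}L_z(f_1;1-\eta/4).\tag{3.2}$$

The idea is to build from $f_1$ and $f_2$ a pair $(U,V)$ whose sum and difference are independent. When the trace is not too small, $U$ and $V$ have small mutual information. Exact independence would force $U$ to be Gaussian. The logarithmic Sobolev inequality gives a quantitative substitute in which the dimension does not appear.

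Call $M$ a *sum of squares* if it is a finite sum of squared moduli of holomorphic polynomials.

**LEMMA 3.2.** (a) *For polynomials $f_1,f_2$, let $M_i(w)=E|F_i(\sqrt{2\eta}\,w+\sqrt{1-2\eta}\,Z)|^2$. Then $M_i$ is a sum of squares, $EM_i(Z)=\|f_i\|^2$, and*

$$\operatorname{tr}\Gamma_{f_1}\Gamma_{f_2}=E(M_1M_2)(Z/\sqrt2).$$

(b) *For any sums of squares, $E(M_1M_2)(Z/\sqrt2)\le EM_1(Z)\,EM_2(Z)$.*

Part (b) is a case of the hypercontractive inequality of Janson (1983).

PROOF. First let $\eta=1/2$, and let $w,w',v,v'$ be independent with law $\gamma$. The trace is

$$E\Big[F_1\big(\tfrac{w+w'}{\sqrt2}\big)F_2\big(\tfrac{v+v'}{\sqrt2}\big)\,\overline{F_1\big(\tfrac{v+w'}{\sqrt2}\big)F_2\big(\tfrac{w+v'}{\sqrt2}\big)}\Big].$$

The vectors

$$a=\tfrac12(w+w'+v+v'),\qquad b=\tfrac12(w+w'-v-v'),\qquad b'=\tfrac12(v+w'-w-v')$$

are independent with law $\gamma$. The four arguments are $(a\pm b)/\sqrt2$ and $(a\pm b')/\sqrt2$. By the mean value property, integrating out $b$ and $b'$ sets them to zero. This leaves $E|(F_1F_2)(Z/\sqrt2)|^2$, which is (a).

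The trace of a product of positive operators is at most the product of their traces. This proves (b) for single squares, and summation gives the general case.

For general $\eta$, replacing $\sqrt{1-\eta}\,w'$ by $\sqrt\eta\,w'+\sqrt{1-2\eta}\,y$ is an isometry in the second variable, so it leaves $\Gamma_{f_i}$ unchanged. Apply the case just proved with the auxiliary variables $y_1,y_2$ of $f_1,f_2$ held fixed, and then average over them. Expansion in monomials in $Z$ shows that $M_i$ is a sum of squares. □

**LEMMA 3.3.** *Let $M_1,M_2$ be sums of squares with $EM_i(Z)=1$, and let $Q=E(M_1M_2)(Z/\sqrt2)$. Then for some $m\in\mathbb C^d$,*

$$Q^3\le\prod_{i=1}^2e^{-|m|^2/4}\,EM_i\big(m/4+\sqrt3\,Z/2\big).$$

PROOF. Let $(U,V)$ have density

$$p(u,v)=(M_1M_2)\big((u+v)/2\big)/Q$$

with respect to $\gamma\otimes\gamma$. Let $p_1$ be the common marginal density. It is a polynomial in $u,\bar u$. It is bounded below by a positive constant, because the top-degree part of a polynomial is unchanged by translation. All logarithms below are integrable.

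*Step 1: The mutual information is at most $\log(1/Q)$.* The vectors $(U+V)/2$ and $(U-V)/2$ are independent, their sum is $U$, and the law of the second is invariant under multiplication by $e^{i\theta}$. The logarithm of a sum of squares is plurisubharmonic. Hence

$$E\log M_i\big((U+V)/2\big)\le E\log M_i(U)\le E\log p_1(U).$$

The last step is Jensen's inequality, since $E[M_i(U)/p_1(U)]=1$. Adding the two cases,

$$E\log p(U,V)\le2E\log p_1(U)-\log Q.\tag{3.3}$$

*Step 2: The marginal overlaps a Gaussian.* Let $m(v)=E(U\mid V=v)$. Integration by parts gives $\int u_jh\,d\gamma=\int(\partial h/\partial\bar u_j)\,d\gamma$. As $p$ depends only on $u+v$, it follows that $m_j=\partial\log p_1/\partial\bar v_j$. The logarithmic Sobolev inequality of Gross (1975) for $\gamma$ reads

$$\int p_1\log p_1\,d\gamma\le\frac14\int|\nabla\log p_1|^2p_1\,d\gamma=E|m(V)|^2 .$$

Let $\gamma_m(u)=\exp\{2\operatorname{Re}(u\cdot\bar m)-|m|^2\}$ be the density of $m+Z$ with respect to $\gamma$. Then

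$$E\log\gamma_{m(V)}(U)=E|m(V)|^2\ge E\log p_1(U).$$

Together with (3.3), this shows that

$$E\log\frac{\sqrt{p_1(U)\gamma_{m(V)}(U)}\;p_1(V)}{p(U,V)}\ge\log Q .$$

By Jensen's inequality, $E\int\sqrt{p_1\gamma_{m(V)}}\,d\gamma\ge Q$. So for some fixed $m$,

$$\int\sqrt{p_1\gamma_m}\,d\gamma\ge Q.\tag{3.4}$$

*Step 3: Return to the $M_i$.* Apply Lemma 3.2(b) to the functions $w\mapsto M_i(u/2+w/\sqrt2)$. It gives $p_1\le\tilde M_1\tilde M_2/Q$, where $\tilde M_i(u)=EM_i(u/2+Z/\sqrt2)$. By (3.4) and Cauchy–Schwarz,

$$Q^3\le\prod_{i=1}^2\int\tilde M_i\sqrt{\gamma_m}\,d\gamma .$$

Since $\sqrt{\gamma_m}=e^{-|m|^2/4}\gamma_{m/2}$, this is the assertion. □

PROOF OF PROPOSITION 3.1. Both sides of (3.1) are continuous in $L^2$. They are homogeneous of degrees 6 and 2 in each function. So we may take $f_1,f_2$ to be polynomials of norm one. Apply Lemma 3.3 to the $M_i$ of Lemma 3.2(a), and put $\bar z=m/\sqrt{2\eta}$. By (2.3), the $i$th factor is $L_z(f_i;1-\eta/2)$.

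Now suppose that $|f_2|\le1$, and let $z=a+ib$. By (2.1), $|W_zf_2|\le W_a1$ pointwise. The smoother $K_\sigma$ preserves order, so (2.2) and (2.3) give

$$L_z(f_2;1-\eta/2)\le L_a(1;1-\eta/2)=e^{-\eta|a|^2/2}.$$

On the other hand, (2.5) with $\tau=\eta/4$ gives

$$L_z(f_1;1-\eta/2)\le e^{\eta|a|^2/2}L_{ib}(f_1;1-\eta/4).$$

The two exponentials cancel, and (3.2) follows. □

PROOF OF THEOREM 1.2. By (2.2), the square of the middle term is $\sup_bL_{ib}(f;1-\eta/4)$. The lower bound follows from (3.2), because $\operatorname{tr}\Gamma_f^2\ge s_1^4$.

For the upper bound, Lemma 2.1(b) with $\alpha=0$, $\beta=1$ gives $L_z(f;1-\eta)\le s_1^2$. Since $(1-\eta/4)^6\le1-\eta$ for $\eta\le1/2$, Hölder's inequality gives $L_z(f;1-\eta/4)\le s_1^{1/3}$. □

## 4. Designs with independent coordinates

This section proves (1.4) and the analog of Lemma 2.1. Any $f$ is a limit of functions lying in tensor products of finite-dimensional subspaces $\mathscr H_i\subset L^2(\mu_i)$, and the quantities in Theorem 1.3 are continuous in $f$. We therefore work in $\bigotimes\mathscr H_i$, here and in Section 5.

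For a unit vector $h$ and a set $Y$ of coordinates, let $\Gamma_h^Y$ be the partial trace of $hh^*$ over the other coordinates. Thus $\Gamma_f=\Gamma_f^S$. Operators on some of the coordinates are extended to the rest by the identity. We write $\mathscr D_z^Y$ for the part of the sum $\mathscr D_z$ with $i\in Y$.

For centers $z=(\varphi_i)$ and $z'=(\varphi'_i)$ put

$$\delta_i=1-|\langle\varphi_i,\varphi_i'\rangle|^2,\qquad\rho(z,z')^2=\sum_i\delta_i .$$

Since $2\delta_i$ is the squared Hilbert–Schmidt distance between two projections, $\rho$ satisfies the triangle inequality.

### 4.1. Locating the center

**LEMMA 4.1.** *All three parts of Lemma 2.1 hold in this setting.*

PROOF. Work in one coordinate and drop its index. Write $u=a\varphi+be$, where $e\perp\varphi$ is a unit vector. Inequalities between positive operators can be tensored, so one-coordinate bounds will suffice.

We have $\|(1-\varphi'\varphi'^*)u\|^2\le2\delta|a|^2+2|b|^2$. Hence $2^{\mathscr D_{z'}}\le e^{2\delta}3^{\mathscr D_z}$ in this coordinate, which gives (a). Part (b) holds with $\mathscr D_z^S$ and $\mathscr D_z^{S^c}$, by independence.

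For (c), embed $\mathscr H_i$ in a Gaussian $L^2$ space by $u\mapsto\langle u,w_i\rangle$, where $w_i$ is a standard complex Gaussian vector in $\mathscr H_i$. Write $z_l=(\varphi_i^l)$. Let $A_l$ be multiplication by the indicator that $l$ is the smallest index maximizing $\prod_{i\in S}|\langle\varphi^l_i,w_i\rangle|$. Define $B_l$ in the same way from $S^c$.

The indicator defining $A_l$ is at most $\prod_{i\in S}|\langle\varphi_i^l,w_i\rangle|/|\langle\varphi_i^j,w_i\rangle|$. So $\|A_lJu\|^2\le\langle u,\bigotimes_{i\in S}G_iu\rangle$, where in one coordinate

$$\langle u,Gu\rangle=E\big[|\langle u,w\rangle|^2\,|g'|/|g|\big],\qquad g=\langle\varphi,w\rangle,\quad g'=\langle\varphi',w\rangle,$$

with $\varphi=\varphi^j$ and $\varphi'=\varphi^l$.

Put $\theta=E(|g|-|g'|)^2$. The nonzero eigenvalues of $\varphi\varphi^*-\varphi'\varphi'^*$ are $\pm\sqrt\delta$, so $E\big||g|^2-|g'|^2\big|=\sqrt\delta$. By Cauchy–Schwarz, $\theta\ge\delta/4$.

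Let $g_e=\langle e,w\rangle$. We have $|g'|\le|g|+|g''|$ for a standard Gaussian $g''$ with $(g_e,g'')$ independent of $g$. Therefore

$$\langle\varphi,G\varphi\rangle=1-\theta/2,\qquad|\langle\varphi,Ge\rangle|=\Big|E\,g\bar g_e\frac{|g'|-|g|}{|g|}\Big|\le\sqrt\theta,$$

$$\langle e,Ge\rangle\le1+E|g|^{-1}E|g|^3=1+3\pi/4<4 .$$

Using $2\sqrt\theta|a||b|\le\theta|a|^2/4+4|b|^2$, we find that $\langle u,Gu\rangle\le(1-\delta/16)|a|^2+8|b|^2$.

A coordinate included with probability $p$ thus contributes, after averaging, the factor

$$1-p+pG\le e^{-p\delta/16}\,e^{8p(1-\varphi\varphi^*)}.$$

Take the tensor product, with $p=\eta$ or $1-\eta$, and finish as in Lemma 2.1. □

### 4.2. The inverse theorem

We use several copies of the space. Let $T_i^{ab}$ exchange the $i$th coordinates of copies $a$ and $b$, and let $P_i^{ab}=(1+T_i^{ab})/2$. With only two copies we omit the superscripts. Fix $\xi=\eta/14000$. For a unit vector $h$ on any set of coordinates, put

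$$\Psi(h)=\Big\langle h\otimes h,\ \bigotimes_i\{1+\xi(1-P_i)\}\ h\otimes h\Big\rangle .$$

The first lemma shows that a bound on $\Psi(h)$ confines $h$ to the neighborhood of one center.

**LEMMA 4.2.** *There is a center $z$ with $L_z(h;1+\xi/4)\le\Psi(h)^3$.*

PROOF. Let $\varphi_i$ be a leading eigenvector of $\Gamma_h^{\{i\}}$, with eigenvalue $\lambda_i$. Then

$$\langle h\otimes h,(1-P_i)h\otimes h\rangle=\tfrac12\big(1-\operatorname{tr}(\Gamma_h^{\{i\}})^2\big)\ge\tfrac12(1-\lambda_i).$$

Put $\nu=\sum(1-\lambda_i)=\langle h,\mathscr D_zh\rangle$. Two applications of Jensen's inequality give

$$\Psi(h)\ge(1+\xi)^{\nu/2},\qquad L_z(h;1-\xi/2)\ge(1-\xi/2)^\nu\ge(1+\xi)^{-\nu}\ge\Psi(h)^{-2}.$$

It remains to prove that

$$(1-\xi/2)^{\mathscr D_z}\otimes(1+\xi/4)^{\mathscr D_z}\le\bigotimes_i\{1+\xi(1-P_i)\},\tag{4.1}$$

for then $L_z(h;1-\xi/2)L_z(h;1+\xi/4)\le\Psi(h)$.

We check (4.1) in one coordinate. Both sides fix $\varphi\otimes\varphi$. On $\varphi^\perp\otimes\varphi^\perp$ the left side is at most 1 and the right side at least 1. The rest of the space splits into invariant planes spanned by $\varphi\otimes e$ and $e\otimes\varphi$. On each of these, the right side minus the left has matrix

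$$\xi\begin{pmatrix}1/4&-1/2\\-1/2&1\end{pmatrix}\ge0.\qquad\square$$

**LEMMA 4.3.** *On five copies $0,\dots,4$ of one coordinate space, let $H^j=1-\eta+\eta T^{0j}$. On the orthogonal complement of the symmetric tensors, $H^4H^3H^2H^1$ has norm at most $1-\eta/2304$.*

PROOF. Let $v_0$ lie in this complement. Put $v_j=H^jv_{j-1}$, $d_j=\|(1-P^{0j})v_{j-1}\|$ and $D^2=\sum d_j^2$. Then

$$\|v_{j-1}\|^2-\|v_j\|^2\ge2\eta d_j^2,\qquad\|v_j-v_{j-1}\|\le d_j .$$

So $\|v_0-T^{0j}v_0\|\le2(d_1+\cdots+d_4)\le4D$ for each $j$.

Every permutation of the five copies is a product of at most 12 of the $T^{0j}$, and the average of $v_0$ over all permutations is zero. Hence $\|v_0\|\le48D$, and $\|v_4\|^2\le(1-2\eta/2304)\|v_0\|^2$. □

PROOF OF (1.4). Put $Q=E\sum s_j^4=E\operatorname{tr}(\Gamma_f^S)^2$. Lemma 4.1(b) gives $L_z(f;1-\eta)\le Es_1^2$, which implies the left inequality. For the right inequality, put $L=\sup_zL_z(f;1-\xi/8)$ and note that $\xi/8=c\eta$.

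*Step 1: A lower bound on five copies.* Let $A=E\Gamma_f^S$. This is a positive operator with $\langle f,Af\rangle=Q$. Contracting copy $j$ of $\bigotimes_iH_i^j$ against $f$ on both sides leaves the operator $A$ on copy 0. With $\mathbf f=f^{\otimes5}$ and $H_i=H_i^4H_i^3H_i^2H_i^1$, it follows that

$$\Big\langle\mathbf f,\bigotimes_iH_i\,\mathbf f\Big\rangle=\langle f,A^4f\rangle\ge Q^4.\tag{4.2}$$

Independently for each coordinate, assign it to a set $X$ with probability $\xi$, to a disjoint set $X'$ with probability $\xi$, and otherwise to neither. Independently of this, *mark* it with probability $\xi/4$. Let $Y$ consist of the marked coordinates outside $X$, and $Y'$ of those inside $X$. Put

$$O=\prod_{i\in X}P_i^{12}\prod_{i\in X'}P_i^{34}\prod_{i\in Y}T_i^{01}\prod_{i\in Y'}T_i^{03}.$$

At each coordinate, the factors that occur involve disjoint pairs of copies. Their product is thus a self-adjoint contraction fixing the symmetric tensors, and it is the identity with probability at least $1-3\xi$. So $EO=\bigotimes M_i$, where $M_i$ is self-adjoint, fixes the symmetric tensors, and satisfies

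$$M_i\ge1-6\xi\ge1-\eta/2304 .$$

The operator $H_i$ also fixes the symmetric tensors and preserves their complement. Lemma 4.3 therefore gives $\|M_i^{-1/2}H_iM_i^{-1/2}\|\le1$. This bound passes to tensor products, and (4.2) yields

$$E\langle\mathbf f,O\mathbf f\rangle\ge Q^4.\tag{4.3}$$

*Step 2: Conditioning.* For a standard complex Gaussian vector $w_i\in\mathscr H_i$,

$$E(w_iw_i^*\otimes w_iw_i^*)=2P_i.\tag{4.4}$$

Let $f_w$ be the contraction of $f$ against $\bigotimes_{i\in X}w_i$. It is a vector on the coordinates outside $X$. Put $h=f_w/\|f_w\|$ where $f_w\neq0$, and let

$$\pi_X(dw)=2^{-|X|}\|f_w\|^4\,\gamma(dw).$$

By (4.4), the total mass of $\pi_X$ is $\langle f\otimes f,\prod_{i\in X}P_i\,f\otimes f\rangle\le1$. In the same way,

$$E\int\Psi(h)\,d\pi_X=\Big\langle f\otimes f,\bigotimes_i\{P_i+(1-\xi^2)(1-P_i)\}\,f\otimes f\Big\rangle\le1.\tag{4.5}$$

Define $h'$ and $\pi_{X'}$ from $X'$ likewise. Substitute (4.4) in $O$ and contract copies 1 to 4. Since $Y\cap X$, $Y'\cap X'$ and $Y\cap Y'$ are empty,

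$$\langle\mathbf f,O\mathbf f\rangle=\iint I\,d\pi_X\,d\pi_{X'},\qquad I=\big\langle f,(\Gamma_h^Y\otimes\Gamma_{h'}^{Y'})f\big\rangle\in[0,1].\tag{4.6}$$

*Step 3: Joining two centers.* Fix $X,X',h,h'$, and let $E_0$ average over the marks. Lemma 4.2 supplies centers $z$ for $h$ and $z'$ for $h'$. Put

$$\kappa=\operatorname{tr}\big(\Gamma_h^Y2^{\mathscr D_z^Y}\big),\qquad\kappa'=\operatorname{tr}\big(\Gamma_{h'}^{Y'}2^{\mathscr D_{z'}^{Y'}}\big).$$

Then $E_0\kappa=L_z(h;1+\xi/4)\le\Psi(h)^3$, and similarly $E_0\kappa'\le\Psi(h')^3$. A positive operator is at most its trace times the identity, so

$$\Gamma_h^Y\le\kappa\,2^{-\mathscr D_z^Y},\qquad\Gamma_{h'}^{Y'}\le\kappa'\,2^{-\mathscr D_{z'}^{Y'}}.$$

Let $z''$ agree with $z$ outside $X$ and with $z'$ on $X$. This center is defined on every coordinate, and does not depend on the marks. We have $I\le\kappa\kappa'\lambda$, where

$$\lambda=\big\langle f,2^{-\mathscr D_{z''}^{Y\cup Y'}}f\big\rangle,\qquad E_0\lambda=L_{z''}(f;1-\xi/8)\le L .$$

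Hölder's inequality gives $E_0I\le E_0I^{1/3}\le\Psi(h)\Psi(h')L^{1/3}$. As $E_0I\le1$, we may take a square root:

$$E_0I\le\tfrac12\{\Psi(h)+\Psi(h')\}\,L^{1/6}.$$

Insert this in (4.6) and use (4.3) and (4.5). The result is $Q^4\le L^{1/6}$. □

## 5. Best approximation by $r$ terms

We now prove Theorem 1.1 and the rest of Theorem 1.3. Besides Lemma 2.1, or its analog Lemma 4.1, we use only the inequality

$$E\operatorname{tr}\Gamma_u\Gamma_f\le\sup_zL_z(u;1-c\eta)^{1/48},\qquad\|u\|=1.\tag{5.1}$$

For Gaussian measure this follows from (3.1). For product measures it follows from (1.4) and Cauchy–Schwarz.

In the Gaussian case with $|f|\le1$, inequality (3.2) allows the supremum in (5.1) to be restricted to $i\mathbb R^d$. Every center constructed below is taken from the set over which that supremum runs, so part (d) needs no separate argument.

Write $R=r/\varepsilon$ and $\Lambda=\eta^{-1}\log R$. For random kernels let $|||\cdot|||^2=E\|\cdot\|^2$. It suffices to treat small $\varepsilon$ and to obtain errors $O(\varepsilon)$.

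PROOF OF (b). Let $h_j\in\mathscr E_{z_j,k}$. Projecting the first variable of $Jh_j$ on the null space of $\mathscr D'_{z_j}$ gives a kernel of rank at most one. By Lemma 2.1(b), the mean squared error is

$$\|h_j\|^2-L_{z_j}(h_j;1-\eta)\le k\eta\|h_j\|^2 .$$

Add the $r$ kernels and use $\sum\|h_j\|\le\sqrt{2r}$. □

PROOF OF (c). Let $\Theta$ be the truncation of the singular value expansion of $Jf$ to $r$ terms, and put $g=EJ^*\Theta$. Then

$$\|g\|\le1,\qquad\|f-g\|\le t_r(f),\qquad\langle f,g\rangle=|||\Theta|||^2=\|f\|^2-t_r(f)^2.\tag{5.2}$$

Let $x_j$ be the eigenvectors of $\Gamma_f$. For a unit vector $u$, (5.1) gives

$$|\langle u,g\rangle|\le E\sum_{j\le r}s_j\langle x_j,\Gamma_ux_j\rangle^{1/2}\le\big(rE\operatorname{tr}\Gamma_u\Gamma_f\big)^{1/2}\le\sqrt r\,\sup_zL_z(u;1-c\eta)^{1/96}.$$

Put $\delta=\frac12(\varepsilon^2/r)^{48}$ and $k_0=\lceil(c\eta)^{-1}\log(1/\delta)\rceil$. Then $L_z(u;1-c\eta)\le\|\Pi_{z,k_0}u\|^2+\delta$.

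If $\sup_z\|\Pi_{z,k_0}u\|^2\le\delta$, it follows that $|\langle u,g\rangle|\le\varepsilon$. Otherwise we use $|\langle u,g\rangle|\le1$. In both cases

$$|\langle u,g\rangle|\le\varepsilon+\delta^{-1/2}\sup_z\|\Pi_{z,k_0}u\| .$$

The last term is the support function of the set of members of $\bigcup_z\mathscr E_{z,k_0}$ with norm at most $\delta^{-1/2}$. By the separation theorem, $g$ is within $2\varepsilon$ of a finite convex combination of such members.

Now use Maurey's sampling argument [Pisier (1981)]. The average of $n=\lceil1/(\delta\varepsilon^2)\rceil$ independent draws from this combination differs from it by at most $\varepsilon$ in root mean square. After replacing $\varepsilon$ by $\varepsilon/3$, we obtain $\tilde g=\sum_{j=1}^ng_j$ with

$$g_j\in\mathscr E_{z_j,k_0},\qquad k_0\le C\Lambda,\qquad n+\sum\|g_j\|\le R^C,\qquad\|g-\tilde g\|\le\varepsilon.\tag{5.3}$$

Together with (5.2), this proves (c). □

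The terms in (5.3) may overlap and cancel. To reduce their number to $r$, we first rewrite the sum so that terms can be deleted safely. We then delete enough of them to leave well separated clusters. The kernel of what remains is nearly block diagonal, and a best approximation of rank $r$ uses at most $r$ blocks.

PROOF OF (a). Start from (5.3), and put $\tau=\varepsilon^2/(4n^3)$. Let $A_l,B_l$ be the projections of Lemma 2.1(c) for the centers $z_1,\dots,z_n$. The embeddings there do not change singular values.

*Step 1: Removing cancellation.* The operators $M_l=EJ^*A_lJ$ are positive and sum to the identity. Put $m_l=\langle\tilde g,M_l\tilde g\rangle$. Then $\sum m_l=\|\tilde g\|^2\le4$, and for every set $\mathcal I$ of indices,

$$\Big\|\sum_{l\in\mathcal I}M_l\tilde g\Big\|^2\le\sum_{l\in\mathcal I}m_l.\tag{5.4}$$

We claim that $M_l\tilde g$ is nearly of low degree about $z_l$. Write $\rho=\rho(z_j,z_l)$. Lemma 2.1(c) gives

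$$\|M_lg_j\|^2\le\langle g_j,M_lg_j\rangle\le e^{\eta(8k_0-\rho^2/16)}\|g_j\|^2.\tag{5.5}$$

For a second bound, note that the compression of $A_l$ to the original space is a contraction acting on the first variable only. We may therefore insert the factors $2^{-\mathscr D''_{z_l}/2}$ and $2^{\mathscr D''_{z_l}/2}$ on its two sides. Lemma 2.1(b) and $\eta\le1/2$ give

$$|\langle u,M_lg_j\rangle|^2\le L_{z_l}(u;3/4)\,L_{z_l}(g_j;2).$$

Taking $u\perp\mathscr E_{z_l,k_1}$ and using Lemma 2.1(a), we obtain

$$\|(1-\Pi_{z_l,k_1})M_lg_j\|^2\le(3/4)^{k_1}e^{2\rho^2}3^{k_0}\|g_j\|^2.\tag{5.6}$$

Use (5.5) when $\rho^2$ exceeds a large multiple of $\Lambda$, and (5.6) otherwise. By (5.3), there is $k_1\le C\Lambda$ such that the functions $v_l=\Pi_{z_l,k_1}M_l\tilde g$ satisfy

$$\|v_l-M_l\tilde g\|\le\tau,\qquad\|v_l\|\le2.\tag{5.7}$$

*Step 2: Forming clusters.* Choose $D\le C\sqrt\Lambda$ so that $n\exp\{\eta(8k_1-D^2/16)\}\le\tau^2$. Give index $l$ the weight $m_l+1/n$. The total weight is at most 5.

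We use ball growing [Awerbuch (1985)]. Pick any remaining index. Let $V_j$ be the weight of the remaining indices whose centers lie within distance $2Dj$ of its center. Take the first $j$ with $V_{j+1}\le(1+\varepsilon^2)V_j$. Since $V_0\ge1/n$, we have $j\le2\varepsilon^{-2}\log(5n)$. Make the indices within distance $2Dj$ a cluster, discard the others within distance $2D(j+1)$, and repeat with what is left.

Distinct clusters are more than $2D$ apart. Each lies within distance

$$\Delta\le C\varepsilon^{-2}\sqrt\Lambda\,\log R$$

of the center at which it was started. The discarded weight is at most $5\varepsilon^2$.

For each cluster $\alpha$, write $\sum_{l\in\alpha}v_l=b_\alpha\psi_\alpha$ with $b_\alpha\ge0$ and $\|\psi_\alpha\|=1$. Drop the clusters with $b_\alpha<\varepsilon/n$. By (5.3), (5.4) and (5.7),

$$\Big\|g-\sum_\alpha b_\alpha\psi_\alpha\Big\|\le5\varepsilon.\tag{5.8}$$

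*Step 3: Block structure.* Let $A_\alpha$ and $B_\alpha$ be the sums of the $A_l$ and the $B_l$ over all indices within distance $D$ of cluster $\alpha$. These index sets are disjoint for distinct clusters. For $l\in\alpha$, Lemma 2.1(c) and the choice of $D$ give $|||Jv_l-A_\alpha B_\alpha Jv_l|||\le4\tau$. So the kernels $U_\alpha=A_\alpha B_\alpha J\psi_\alpha$ satisfy

$$|||J\psi_\alpha-U_\alpha|||\le4n^2\tau/\varepsilon=\varepsilon/n.\tag{5.9}$$

For every realization of the split, the $U_\alpha$ have norm at most one and occupy different diagonal blocks. It follows from (5.9) that for all coefficient vectors $y$,

$$(1-2\varepsilon)|y|\le\Big\|\sum y_\alpha\psi_\alpha\Big\|\le(1+\varepsilon)|y|.\tag{5.10}$$

*Step 4: Choosing $r$ clusters.* Put $a_\alpha=\langle f,\psi_\alpha\rangle$. By (5.8) and (5.10), $|a|\le1+\varepsilon$ and $|b|\le C$, and the Gram matrix of the $\psi_\alpha$ is within $O(\varepsilon)$ of the identity in operator norm. Hence, by (5.2), (5.8) and (5.9),

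$$\begin{aligned}|||\Theta|||^2=\langle f,g\rangle&=\sum a_\alpha b_\alpha+O(\varepsilon)\\&=\Big\langle\sum a_\alpha\psi_\alpha,\ g\Big\rangle+O(\varepsilon)=E\Big\langle\sum a_\alpha U_\alpha,\ \Theta\Big\rangle+O(\varepsilon).\end{aligned}$$

Let $\mathcal C$ consist of the $r$ clusters with the largest $|a_\alpha|$, or of all clusters if there are fewer. Put $\beta^2=\sum_{\mathcal C}|a_\alpha|^2$.

The $r$ largest singular values of the block diagonal kernel $\sum a_\alpha U_\alpha$ come from at most $r$ blocks, so their squares sum to at most $\beta^2$. As $\Theta$ has rank at most $r$, the last expectation is at most $\beta\,|||\Theta|||$ in modulus. Therefore $|||\Theta|||^2\le\beta^2+O(\varepsilon)$. By (5.10) and (5.2),

$$\Big\|f-\sum_{\mathcal C}a_\alpha\psi_\alpha\Big\|^2\le\|f\|^2-2\beta^2+(1+\varepsilon)^2\beta^2\le t_r(f)^2+O(\varepsilon).$$

Finally, let $z_\alpha$ be the center at which cluster $\alpha$ was started. For $l\in\alpha$, Lemma 2.1(a) gives

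$$\|(1-\Pi_{z_\alpha,k})v_l\|^2\le4\cdot2^{-k}e^{2\Delta^2}3^{k_1}\le\tau^2$$

once $k\ge C\eta^{-1}\varepsilon^{-4}\log^3R$. Then $\|\psi_\alpha-\Pi_{z_\alpha,k}\psi_\alpha\|\le\varepsilon/n$. Take $h_\alpha=a_\alpha\Pi_{z_\alpha,k}\psi_\alpha$ for $\alpha\in\mathcal C$. This changes the error by $O(\varepsilon)$, and $\sum\|h_\alpha\|^2\le(1+\varepsilon)^2\le2$. □

## 6. Formal interpretation

*Lacunarity.* Suppose that $|f|\le1$ and that, under Gaussian measure, RA of total complexity $N$ has error $\delta$. Apply Theorem 1.1 with $\eta=1/2$. Then $f$ is within $(\delta^2+\varepsilon)^{1/2}$ of a sum of $N$ plane waves whose amplitudes have degree $O(\varepsilon^{-4}\log^3(N/\varepsilon))$ and total energy at most 2.

This holds even if the ridge fit uses nearly coincident directions and enormous coefficients. In this sense, concentration near few frequencies is necessary for RA to succeed, uniformly in $d$.

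*Linear smoothers.* Suppose that a random translate $Jf(x,\cdot)$ is observed at $n$ sites chosen independently of $x$. A linear smoother whose weights do not depend on $x$ returns a member of an $n$-dimensional space determined by the sites. Its average risk is therefore at least $t_n(f)^2$, even if it was designed with full knowledge of $f$. By Theorem 1.1, whenever such a smoother works, $f$ has an $n$-term approximation of the form (1.3).

*Why the amplitudes are needed.* Let $f=\det x/\sqrt{\ell!}$ with $\ell\ge2$. The expansion of the determinant of a sum in complementary minors shows that $Jf$ has rank at most $r=\binom{2\ell}{\ell}\le4^\ell$.

Lemma 2.1 of Donoho and Johnstone (1989) states that $E[H_{\mathbf k}(X)\mid\alpha\cdot X]=\alpha^{\mathbf k}H_{|\mathbf k|}(\alpha\cdot X)$ for $|\alpha|=1$. Hence the best ridge approximation to $f$ in direction $\alpha$ has norm $|\det\alpha|$, whose maximum is $\ell^{-\ell/2}$. Any sum (1.1) within $1/2$ of $f$ must have $\sum\|g_i\|\ge\ell^{\ell/2}/2$, which grows faster than any power of $r$.

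Nor can the degree in Theorem 1.1(c) be $o(\log r)$ at fixed $\eta$ and $\varepsilon$. By the Cauchy–Binet formula, the squared moduli of the $j\times j$ minors of a matrix $v$ sum to at most $|v|^{2j}/j!$. Thus

$$E|\det(v+\sqrt qZ)|^2\le\sum_{j=0}^\ell q^{\ell-j}(\ell-j)!\,|v|^{2j}/j!\,.$$

For $q=1/\ell$ the right side is at most $e^{|v|^2}$. Formula (2.3) gives $L_z(f;1/\ell)\le1/\ell!$, and so

$$\|\Pi_{z,k}f\|^2\le\ell^k/\ell!\qquad\text{for all }z .$$

With $k\le\ell/2$, an approximation to within $1/2$ again requires $\sum\|h_j\|$ to grow faster than any power of $r$.

## 7. Cautionary notes

*Terms and parameters.* Theorem 1.1 counts frequencies. An amplitude of degree $k$ still has $\binom{d+k}{k}$ coefficients. The theorem reduces a general function to polynomials of low degree, and says nothing further about those polynomials. In particular, we have not determined, up to a polynomial, the number of unrestricted ridge functions that $f$ requires.

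*Approximation and estimation.* The proofs establish existence. They give no efficient way to find the frequencies from sampled data.

*Other measures.* For a general product measure the carriers in Theorem 1.3 are product functions, which need not be ridge functions. The benchmark still bounds RA from below, since $n$ ridge polynomials of degree $m$ have rank at most $nm+1$ across every split. For binary covariates, nonvanishing product functions are again multiples of exponentials. Dependent non-Gaussian designs are not covered.

*Exponents.* Parts (a) and (b) leave a polynomial gap between the two ranges of $k\eta$. We do not claim that $\varepsilon^{-4}\log^3(r/\varepsilon)$, or the exponents in Theorem 1.2 and (1.4), are best possible.

## 8. Further and related work

*Extensions.* It would be interesting to know whether $r$ terms and degree $O(\log r)$ can be had together, for fixed $\varepsilon$ and $\eta$.

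*Ridge approximation.* Maiorov (1999) found the worst-case rates over Sobolev classes in fixed dimension. Barron (1993) gave a Fourier condition sufficient for a dimension-free rate. Eldan and Shamir (2016) used concentration in frequency to prove lower bounds for a specially chosen design. Bortolotto, Ganacim and Oliveira (2026) prove lower bounds under Gaussian measure. Our results describe the structure of an arbitrary function for which the rank bound is small.

*Hankel operators.* Finite-dimensional translation invariant spaces consist of exponential polynomials; see Anselone and Korevaar (1964). Adamjan, Arov and Krein (1971) showed that a classical Hankel operator has a best rank $r$ approximation, in operator norm, which is again Hankel. Theorem 1.1(a) is in the same spirit, for Hilbert–Schmidt error and any number of variables.

Janson, Peetre and Rochberg (1987) characterized the Schatten classes of Hankel forms on Fock space, the setting of (1.2) at $\eta=1/2$. Their norm equivalences have constants depending on $d$. Cottier and Chabaud (2026) use Hankel singular values to obtain lower bounds for approximation by exponentials.

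*The swap norm and the product test.* The quantity $E\sum s_j^4$ at $\eta=1/2$ is the acceptance probability of the product test. Harrow and Montanaro (2013) showed that if it is near 1, then $f$ is near a product function.

Bhangale, Khot, Liu and Minzer (2024) treated small values, and their work identifies a product function times a function of low degree as the relevant structure. Their Theorem 5 concerns functions on a finite product space with $|f|\le B$, $\|f\|\le1$ and swap norm at least $\varepsilon$. It shows that, with probability at least $\delta$, a random restriction has correlation at least $\delta$ with some product function, where $\delta=(\varepsilon/B)^{O(\varepsilon^{-O(1)})}$.

In (1.4), $L_z(f;1-c\eta)$ is the mean squared correlation with $\prod\varphi_i$ after a restriction that leaves each coordinate free with probability $c\eta$. So their conclusion holds with $\delta=(\varepsilon/B)^{O(1)}$, and one list $(\varphi_i)$ serves for all restrictions. They raise the possibility of polynomial bounds in their theorems on three-wise correlations, which they deduce from Theorem 5. We do not pursue those applications.

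*Methods.* Eldan, Lehec and Shenfeld (2020) relate a small deficit in the logarithmic Sobolev inequality to mixtures of Gaussians, by conditioning on part of a Gaussian sum. Step 2 of Lemma 3.3 uses the same idea. Conditioning on random coordinates to remove dependence, and resolving the symmetric subspace as in (4.4), are familiar from quantum de Finetti theorems; see Renner (2007) and Brandão and Harrow (2016). Renner's almost-product states are instances of the spaces $\mathscr E_{z,k}$.

## REFERENCES

ADAMJAN, V. M., AROV, D. Z. and KREIN, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.* **15** 31–73.

ANSELONE, P. M. and KOREVAAR, J. (1964). Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* **15** 747–752.

AWERBUCH, B. (1985). Complexity of network synchronization. *J. ACM* **32** 804–823.

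BARGMANN, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14** 187–214.

BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

BHANGALE, A., KHOT, S., LIU, Y. P. and MINZER, D. (2024). On approximability of satisfiable $k$-CSPs: VI. arXiv:2411.15133.

BORTOLOTTO, C., GANACIM, F. and OLIVEIRA, R. I. (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

BRANDÃO, F. G. S. L. and HARROW, A. W. (2016). Product-state approximations to quantum states. *Comm. Math. Phys.* **342** 47–80.

COTTIER, F. and CHABAUD, U. (2026). Lower bounds on coherent state rank. arXiv:2604.00766.

DONOHO, D. L. and JOHNSTONE, I. M. (1989). Projection-based approximation and a duality with kernel methods. *Ann. Statist.* **17** 58–106.

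ELDAN, R., LEHEC, J. and SHENFELD, Y. (2020). Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.* **56** 2253–2269.

ELDAN, R. and SHAMIR, O. (2016). The power of depth for feedforward neural networks. In *Proc. 29th Conference on Learning Theory* 907–940.

GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.

HARROW, A. W. and MONTANARO, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* **60** Article 3.

JANSON, S. (1983). On hypercontractivity for multipliers on orthogonal polynomials. *Ark. Mat.* **21** 97–110.

JANSON, S., PEETRE, J. and ROCHBERG, R. (1987). Hankel forms and the Fock space. *Rev. Mat. Iberoamericana* **3** 61–138.

MAIOROV, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory* **99** 68–94.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5. École Polytechnique, Palaiseau.

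RENNER, R. (2007). Symmetry of large physical systems implies independence of subsystems. *Nature Physics* **3** 645–649.
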